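\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{The}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem*{Def}{Definition}

\newcommand{\eM}{$\epsilon$-machine}
\newcommand{\eMs}{$\epsilon$-machines}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Fut}{\overrightarrow{X}_0}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A Terminating Crypticity Expansion for Finite $\epsilon$-Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The crypticity expansion of Mahoney, Ellison, and Crutchfield has a remainder
that vanishes only once the cryptic order is reached, and that order is often
infinite. We evaluate the remainder for every \eM\ with a finite number $n$ of
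states. It is an alternating sum of $n-1$ explicit integrals of resolvents of
finite matrices, the term of order $m$ involving $m$ replicas of the machine.
Stopping at order $M \geq \sqrt{n}$, with universal weights, multiplies the
original error by at most an explicit factor no larger than $4e^{-M^2/2n}$,
whatever the transition probabilities. Over unrestricted alphabets this factor
is optimal, up to a polynomial in $n$, among estimates of the remainder built
from the same data. For rational machines with a fixed number of states, it
follows that crypticity and excess entropy are computable in time polynomial
in the input length and the number of digits. With states, alphabet, and
digits unrestricted, the problem is \#P-hard.
\end{abstract}

\section{Introduction}

A process can store more about its past than its future ever reveals. How much
more? Given a finite model of the process, one would like to answer with a
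finite calculation, or at least with an approximation whose accuracy is known
in advance. The obstacle is that the relevant observations can be spread over
arbitrarily long times, even when the model is very small.

The models we consider are the finite \emph{\eMs} of computational mechanics
\cite{CY,TC}. Such a machine has states $1,\ldots,n$, a finite alphabet, and
probabilities $T^{(x)}_{ij}$ of emitting $x$ while moving from $i$ to $j$. Its
graph is strongly connected. It is \emph{unifilar}: a state $i$ and a word $w$
that it can emit determine the final state $\delta(i,w)$. And distinct states
$i$ have distinct distributions $P_i$ over futures. We start the machine in its
stationary distribution $(\pi_i)$, denote the state at time $t$ by $\St_t$, and
write $X_0^k = X_0 \ldots X_{k-1}$ and $\Fut = X_0X_1\ldots$ for its output.
Throughout, $n \geq 2$ and entropies are in nats.

The stored information is the statistical complexity $C_\mu = H[\St_0]$. The
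part that the future reveals is the excess entropy $\EE = I[\St_0;\Fut]$, which
equals the past-future mutual information. The rest is the \emph{crypticity}
$\chi = H[\St_0|\Fut] = C_\mu - \EE$ \cite{CEM}. The main theorem of Mahoney,
Ellison, and Crutchfield \cite[Thm.~1]{MEC} expands it as
\begin{equation}
\chi = \chi(k) + R(k), \qquad
\chi(k) = H[\St_0|X_0^k,\St_k], \qquad R(k) = H[\St_k|\Fut] .
\label{eq:MEC}
\end{equation}
The first term is a finite sum over words of length $k$. The remainder $R(k)$
involves the infinite future and is left unevaluated. The least $k$ for which
it vanishes is the \emph{cryptic order}.

Much has been learned about this expansion since. The approximation $\chi(k)$
is concave in $k$ \cite{Primer}. The cryptic order can be computed
\cite{James,QPMM}, and it is infinite for most machines in the survey of
Ref.~\cite{James}. Because $R(k) \leq H[\St_k|X_0^k]$, the synchronization
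theorems of Travers and Crutchfield \cite{TC} show that $R(k)$ decays
exponentially. The rate depends on the transition probabilities, however, and
it can be arbitrarily slow with only two states. There are also two exact
formulas for $\EE$, and hence for $\chi$. One uses the reverse-time \eM\
\cite{CEM} and the other uses the mixed-state presentation \cite{CER}. Each is
a finite calculation when its auxiliary machine is finite. Both auxiliary
machines can be infinite, again with only two states.

Here we continue Eq.~(\ref{eq:MEC}) in a second variable: the number of copies,
or \emph{replicas}, of the machine that are run on a common word. The resulting
expansion has Eq.~(\ref{eq:MEC}) as its first order and terminates by order $n$
for every finite \eM\ (Thm.~\ref{thm:exp}). After reweighting, its truncation
$\chi(k,M)$ at order $M$ satisfies
\begin{equation*}
|\chi - \chi(k,M)| \leq 4e^{-M^2/2n}\, R(k), \qquad \sqrt n \leq M \leq n
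\end{equation*}
(Thm.~\ref{thm:conv}). Theorem~\ref{thm:opt} shows that the precise form of
this bound is nearly optimal when the alphabet is unrestricted, and
Thm.~\ref{thm:alg} turns it into an algorithm for machines with rational
transition probabilities.

Several ingredients come from earlier work. An alternating decomposition of
entropy over subsets of outcomes was given by Down and Mediano \cite{DM}. Our
two-replica matrix, at exponents $(\frac12,\frac12)$, is essentially the quantum
pairwise-merger machine of Riechers et al.\ \cite{QPMM}, whose resolvent gives
quantum state overlaps. With general exponents, the replica matrices compute
Hellinger transforms \cite{LeCam}. The two-replica integration kernel is the
known spectral density of the Jensen--Shannon divergence \cite{Fug}. The
reweighting follows the approximate inclusion-exclusion of Linial and Nisan and
of Kahn, Linial, and Samorodnitsky \cite{LN}, and discrete Chebyshev polynomials
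have been applied to related moment problems \cite{PYY}. Our contribution is
the evaluation of $R(k)$ that these tools make possible, along with its error
bounds and their consequences.

\section{Replicas}

We first express the remainder as a count. Let $\rho_i = \Pr(\St_0 = i|\Fut)$
and fix $k \geq 0$. Almost surely, $\delta(i,X_0^k)$ is defined for every $i$
with $\rho_i > 0$. Its value partitions these states into \emph{classes}. A set
of such states is \emph{split} if it meets more than one class. We write $\Ex$
for expectation.

\begin{Def}
For $m \geq 2$ and $u_1,\ldots,u_m \geq 0$, let
\begin{equation*}
\Psi(u_1,\ldots,u_m) = \int_0^\infty \prod_{a=1}^m (1-e^{-tu_a})\,\frac{dt}{t^2} .
\end{equation*}
The \emph{$m$-replica term} is
\begin{equation*}
B_m(k) = \Ex \sum_{\{i_1<\cdots<i_m\}\ \mathrm{split}}
   \Psi(\rho_{i_1},\ldots,\rho_{i_m}) .
\end{equation*}
\end{Def}

To interpret it, we use the Poisson sampling familiar from occupancy problems.
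Given the future and $t>0$, mark each state $i$ independently with probability
$1-e^{-t\rho_i}$. Let $K$ be the number of classes containing a marked state,
let $N_1,\ldots,N_K \geq 1$ be their numbers of marked states, and let
$N = \sum_c N_c \leq n$. For a function $f$ of these counts, put
\begin{equation*}
\langle f \rangle = \int_0^\infty \Ex_t[f]\, \frac{dt}{t^2} ,
\end{equation*}
where $\Ex_t$ averages over both the future and the marks.

\begin{Lem}
\label{lem:count}
Let $b_m = \binom{N}{m} - \sum_{c=1}^K \binom{N_c}{m}$. Then
$R(k) = \langle (K-1)_+ \rangle$ and $B_m(k) = \langle b_m \rangle$ for
$m \geq 2$.
\end{Lem}

\begin{proof}
The second claim holds because $b_m$ counts the split $m$-sets whose members
are all marked. For the first, fix the future and let $q_1,q_2,\ldots$ be the
$\rho$-masses of the classes. By unifilarity, they form the conditional
distribution of $\St_k$. The conditional mean of $(K-1)_+ = K - 1_{K\geq1}$ is
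\begin{equation*}
\sum_c (1-e^{-tq_c}) - (1-e^{-t}) = \int_0^t \sum_c q_c (e^{-sq_c}-e^{-s})\,ds .
\end{equation*}
Integrate against $dt/t^2$. Tonelli's theorem and Frullani's integral give
\begin{equation*}
\sum_c q_c \int_0^\infty \frac{e^{-sq_c}-e^{-s}}{s}\,ds = -\sum_c q_c \ln q_c .
\end{equation*}
The average of this over futures is $R(k)$.
\end{proof}

In particular, $\langle 1_{K\geq2} \rangle \leq R(k) \leq \ln n$. Every function
we average below is bounded and vanishes unless $K \geq 2$, so all of the
averages are finite.

Next we introduce the matrices that remove the infinite future. Let $\Omega_m$
be the set of $z \in \mathbb{C}^m$ with $\operatorname{Re} z_a > 0$ for all $a$
and $\sum_a z_a = 1$. We set $0^{z_a}=0$.

\begin{Def}
For $z \in \Omega_m$, the \emph{$m$-replica matrix} is indexed by $m$-tuples of
states and has entries
\begin{equation*}
W(z)_{\bi\bj} = \sum_x \prod_{a=1}^m \bigl(T^{(x)}_{i_aj_a}\bigr)^{z_a} .
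\end{equation*}
A tuple is \emph{merged} if its entries are all equal. Let $V(z)$ be the
restriction of $W(z)$ to unmerged tuples. On those tuples, define the column
vector $v(z)_{\bi} = \sum_{\bj\ \mathrm{merged}} W(z)_{\bi\bj}$ and the row
vector $\pi^z$, whose entry is $\prod_a \pi_{i_a}^{z_a}$ if $i_1<\cdots<i_m$
and zero otherwise.
\end{Def}

\begin{Lem}
\label{lem:res}
For $m\geq2$ and $z \in \Omega_m$, the spectral radius of $V(z)$ is less than
one, and
\begin{equation}
Z_{m,k}(z) := \pi^z\, V(z)^k \bigl(I-V(z)\bigr)^{-1} v(z)
 = \Ex \sum_{\{i_1<\cdots<i_m\}\ \mathrm{split}}\ \prod_{a=1}^m \rho_{i_a}^{z_a} .
\label{eq:Z}
\end{equation}
Thus, $Z_{m,k}$ is holomorphic on $\Omega_m$ and $|Z_{m,k}| \leq n^m$.
\end{Lem}

\begin{proof}
By unifilarity, $(W^L)_{\bi\bj}$ is the sum of $\prod_a P_{i_a}(w)^{z_a}$ over
the words $w$ of length $L$ that lead each $i_a$ to $j_a$. Merged tuples lead
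only to merged tuples. Since $\sum_a z_a=1$, the restriction of $W$ to them is
the stochastic matrix $\sum_x T^{(x)}$.

Two distinct states have different distributions on words of length $n^2$. To
see this, take a shortest word that both can emit and that leads them to states
with different next-symbol distributions. One exists since their futures
differ. It visits no ordered pair of states twice, so it is shorter than $n^2$,
and it has the same probability from both states. Some one-symbol extension
therefore has different probabilities.

For $L=n^2$ and unmerged $\bi$, the strict case of the weighted
arithmetic-geometric mean inequality now gives
\begin{equation}
\sum_{\bj} |(V^L)_{\bi\bj}|
 \leq \sum_{|w|=L} \prod_a P_{i_a}(w)^{\operatorname{Re} z_a} < 1 .
\label{eq:row}
\end{equation}
This proves the first claim. If $g_L$ is the restriction of $W^L\one$ to
unmerged tuples, it follows that
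\begin{equation*}
g_L = \sum_{j<L} V^j v + V^L \one \longrightarrow (I-V)^{-1}v
\qquad (L\to\infty).
\end{equation*}

Let $\rho_i^{(L)} = \pi_i P_i(X_0^L)/\Pr(X_0^L)$. Fix $i_1<\cdots<i_m$, and let
$\mathcal{U}$ be the event that the states $\delta(i_a,X_0^k)$ are all defined
and not all equal. Since $\sum_a z_a=1$, the denominators cancel the word
probability in the expectation. So, for $L \geq k$,
\begin{equation*}
\Ex\Bigl[1_{\mathcal U} \prod_a \bigl(\rho^{(L)}_{i_a}\bigr)^{z_a}\Bigr]
 = \Bigl(\prod_a \pi_{i_a}^{z_a}\Bigr) (V^k g_{L-k})_{\bi} .
\end{equation*}
Martingale convergence gives $\rho_i^{(L)} \to \rho_i$ almost surely. Each map
$u \mapsto u^{z_a}$ is continuous on $[0,1]$ with modulus at most one. Letting
$L \to \infty$ and summing over tuples proves Eq.~(\ref{eq:Z}).
\end{proof}

\subsection{The Replica Expansion}

We can now expand the remainder and evaluate each of its terms. Write
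$\gamma(z) = \Gamma(1-z)/z$.

\begin{The}
\label{thm:exp}
For every $n$-state \eM, every $k \geq 0$, and $1 \leq M \leq n$,
\begin{equation}
\chi = \chi(k) + \sum_{m=2}^M (-1)^m B_m(k) + (-1)^{M+1} R_M(k) ,
\label{eq:exp}
\end{equation}
where $R_M(k) \geq 0$, $R_1(k) = H[\St_k|\Fut]$, and $R_n(k)=0$. The terms are
the absolutely convergent integrals
\begin{equation}
B_m(k) = \int_{\mathbb{R}^{m-1}}
  \pi^z\, V(z)^k \bigl(I-V(z)\bigr)^{-1} v(z)\,
  \prod_{a=1}^m \gamma(z_a)\, \frac{dy_1 \cdots dy_{m-1}}{(2\pi)^{m-1}} ,
\label{eq:int}
\end{equation}
in which $z_a = 1/m + \ii y_a$ and $y_m = -(y_1+\cdots+y_{m-1})$.
\end{The}

\begin{proof}
For every integer $s \geq 1$,
$\sum_{m=0}^M (-1)^m \binom{s}{m} = (-1)^M \binom{s-1}{M}$. Suppose $K\geq2$.
Apply this identity to $N$ and subtract its instances for $N_1,\ldots,N_K$. The
terms with $m=0$ contribute $1-K$ and those with $m=1$ cancel. Hence,
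\begin{equation*}
K-1 = \sum_{m=2}^M (-1)^m b_m
  + (-1)^{M+1} \left[ \binom{N-1}{M} - \sum_c \binom{N_c-1}{M} \right] .
\end{equation*}
The bracket is nonnegative, since disjoint sets of sizes $N_c-1$ fit inside a
set of size $N-1$. It equals $K-1$ when $M=1$ and vanishes when $M=n$. Define
$R_M(k)$ to be the average $\langle\cdot\rangle$ of the bracket times
$1_{K\geq2}$. When $K \leq 1$, both $(K-1)_+$ and the $b_m$ vanish. So,
Lem.~\ref{lem:count} and Eq.~(\ref{eq:MEC}) give Eq.~(\ref{eq:exp}).

To evaluate the terms, note that integration by parts gives
\begin{equation*}
\int_0^\infty (1-e^{-tu})\,t^{-z-1}\,dt = \gamma(z)u^z ,
\qquad 0<\operatorname{Re} z<1, \quad u\geq0 .
\end{equation*}
With $t=e^\tau$, this says that the Schwartz function
$f_a(\tau) = e^{-\tau/m}(1-\exp(-u_ae^\tau))$ has Fourier transform
$\hat f_a(y_a) = \gamma(z_a)u_a^{z_a}$. The same substitution shows that
$\Psi = \int \prod_a f_a\,d\tau$. By the convolution theorem,
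\begin{equation}
\Psi(u_1,\ldots,u_m) = \int_{\mathbb{R}^{m-1}}
   \prod_{a=1}^m \gamma(z_a)u_a^{z_a}\, \frac{dy_1\cdots dy_{m-1}}{(2\pi)^{m-1}} .
\label{eq:Psi}
\end{equation}
Insert this in the definition of $B_m(k)$. Since $|\rho_i^{z_a}| \leq 1$ and
$\gamma$ decays exponentially on vertical lines, we may exchange the
expectation and the integral. Lemma~\ref{lem:res} then gives
Eq.~(\ref{eq:int}).
\end{proof}

Thus, successive replica orders bound $\chi$ alternately from below and above.
No assumption was made about the cryptic order or about the existence of a
synchronizing word.

\begin{Cor}
\label{cor:E}
Every $n$-state \eM\ has $\EE = C_\mu - \sum_{m=2}^n (-1)^m B_m(0)$.
\end{Cor}

\begin{proof}
Take $k=0$ and $M=n$, and use $\chi(0)=0$.
\end{proof}

The first correction is a single integral. By the reflection formula for
$\Gamma$,
\begin{equation}
B_2(k) = \int_{-\infty}^\infty
  Z_{2,k}\bigl(\tfrac12+\ii y,\tfrac12-\ii y\bigr)\,\kappa(y)\,dy ,
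\qquad \kappa(y) = \frac{2}{(1+4y^2)\cosh \pi y} .
\label{eq:pair}
\end{equation}
It already determines the error of $\chi(k)$ to within a factor that depends
only on $n$.

\begin{Cor}
For every $k\geq0$, $\;4n^{-2}B_2(k) \leq \chi-\chi(k) \leq B_2(k)$.
\end{Cor}

\begin{proof}
The upper bound is the case $M=2$ of Thm.~\ref{thm:exp}. For $K \geq 2$, the
Cauchy--Schwarz inequality gives
$b_2 = \frac12(N^2-\sum_c N_c^2) \leq N^2(K-1)/2K \leq n^2(K-1)/4$.
Now apply Lem.~\ref{lem:count}.
\end{proof}

\subsection{Convergence}

The $m$-replica matrix has $n^m$ rows, so it is useful to stop well before
order $n$. To do this accurately we reweight the terms that are kept.

The weights come from the discrete Chebyshev polynomials, that is, the Hahn
polynomials with both parameters zero:
\begin{equation*}
Q_j(s) = \sum_{m=0}^j (-1)^m \binom{j}{m}\binom{j+m}{m}
   \binom{n}{m}^{-1}\binom{s}{m} , \qquad 0 \leq j \leq n .
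\end{equation*}
Put
\begin{equation*}
A_j = \binom{2n}{n+j}\Big/\binom{2n}{n} , \qquad
\omega_j = A_j-A_{j+1} = \frac{2j+1}{n+j+1}A_j , \qquad
\eta_M = \sqrt{A_{M+1}} .
\end{equation*}
We need two classical facts \cite[Sec.~9.5]{KLS}. They are orthogonality and
the Rodrigues formula, the latter written after summation by parts:
\begin{align}
\sum_{s=0}^n Q_i(s)Q_j(s) &= 1_{i=j}/\omega_j , \label{eq:orth}\\
\sum_{s=0}^n Q_j(s)f(s) &= \binom{n}{j}^{-1}\,
  \sum_{s=0}^{n-j} \binom{s+j}{j}\binom{n-s}{j} (-\Delta)^j f(s) .
\label{eq:rod}
\end{align}
Here $f$ is arbitrary and $\Delta f(s) = f(s+1)-f(s)$.

\begin{Def}
The \emph{$M$-replica approximation} is
\begin{equation*}
\chi(k,M) = \chi(k) + \sum_{m=2}^M (-1)^m \theta_m B_m(k) , \qquad
\theta_m = \frac{\sum_{j=m}^M \omega_j \binom{j}{m}\binom{j+m}{m}}
                {(1-A_{M+1})\binom{n}{m}} .
\end{equation*}
\end{Def}

The weights are rational and depend only on $n$ and $M$. Since
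$\sum_{j\leq M}\omega_j = 1-A_{M+1}$, they satisfy $\theta_0=1$ and
$0 \leq \theta_m \leq 8^M$.

\begin{The}
\label{thm:conv}
For every $n$-state \eM, every $k \geq 0$, and $\sqrt n \leq M \leq n$,
\begin{equation*}
|\chi-\chi(k,M)| \leq 4\eta_M\, H[\St_k|\Fut] ,
\qquad \eta_M \leq e^{-M^2/2n} .
\end{equation*}
\end{The}

\begin{proof}
We first bound $\eta_M$. With $u_i = (2i+1)/(2n+1)$,
\begin{equation*}
A_{M+1} = \prod_{i=0}^{M} \frac{1-u_i}{1+u_i}
 \leq \exp\Bigl(-\frac{2(M+1)^2}{2n+1}\Bigr) \leq e^{-M^2/n} \leq e^{-1} .
\end{equation*}
Now consider the polynomial
\begin{equation*}
F(s) = \frac{1}{1-A_{M+1}} \sum_{j=0}^M \omega_j Q_j(s)
     = \sum_{m=0}^M (-1)^m \theta_m \binom{s}{m} .
\end{equation*}
It has $F(0)=1$, and Eq.~(\ref{eq:orth}) gives
$\sum_{s=0}^n F(s)^2 = 1/(1-A_{M+1})$. Therefore,
\begin{equation*}
|F(s)| \leq \sqrt{\frac{A_{M+1}}{1-A_{M+1}}} \leq \tfrac43\eta_M ,
\qquad s = 1,\ldots,n .
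\end{equation*}
For $K \geq 2$, the cancellation used in Thm.~\ref{thm:exp} gives
\begin{equation*}
\sum_{m=2}^M (-1)^m\theta_m b_m - (K-1) = F(N) - \sum_{c=1}^K F(N_c) .
\end{equation*}
The right side has modulus at most $\frac43(K+1)\eta_M \leq 4(K-1)\eta_M$. For
$K \leq 1$, both $(K-1)_+$ and the $b_m$ vanish. Averaging and applying
Lem.~\ref{lem:count} completes the proof.
\end{proof}

\subsection{Accuracy versus Replica Order}

Could a different use of $M$ replicas do much better? The next result rules
this out, even for nonlinear estimates with access to the full replica
matrices.

\begin{The}
\label{thm:opt}
Let $2 \leq M < n$. There are two $n$-state \eMs, on an alphabet of at most
$n2^n$ symbols, with the same stationary distribution and the same matrices
$W(z)$ for all $m \leq M$ and $z \in \Omega_m$, whose remainders satisfy
\begin{equation*}
\frac{R^+(k)-R^-(k)}{R^+(k)+R^-(k)} \geq \frac{\eta_M}{2(n\ln 2n)^2}
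\qquad \text{for all } k \geq 0 .
\end{equation*}
Hence, no estimate of $R(k)$ that uses only these data can guarantee a smaller
relative error than the right side. At $k=0$ this applies to $\chi$ itself.
\end{The}

\begin{proof}
Let $\nu$ be a distribution on $\{1,\ldots,n\}$ with $\nu(n)<1$. Define a
machine as follows. With probability $\frac12$ it emits $0$ and keeps its
state. Otherwise, it draws a size $s$ from $\nu$, a uniform $s$-element set $J$
of states containing the current one, and an independent uniform state $i'$. It
then emits $(J,i')$ and moves to $i'$.

This machine is unifilar and strongly connected, with uniform stationary
distribution. Any state can emit a set that omits any other given state, so the
states are distinct. If $X_0^k$ contains a nonzero symbol, it determines
$\St_k$. If not, then given the future, $\St_k$ is uniform on the first set
emitted. Thus,
\begin{equation}
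R(k) = 2^{-k} \sum_s \nu(s)\ln s .
\label{eq:Rnu}
\end{equation}
All states that can emit a given symbol do so with the same probability. For a
tuple $\bi$ with $d$ distinct entries, it follows that
\begin{equation*}
W(z)_{\bi\bj} = \tfrac12\, 1_{\bi=\bj} + \frac{1_{\bj\ \mathrm{merged}}}{2n}
   \sum_s \nu(s) \binom{s-1}{d-1}\Big/\binom{n-1}{d-1} .
\end{equation*}
So, the replica matrices through order $M$ depend only on the moments of $\nu$
through degree $M-1$.

Now take $j=M+1$ and set
\begin{equation*}
\nu^\pm(s) = \frac{s\max\{\pm Q_j(s),0\}}{\Lambda} , \qquad
\Lambda = \frac12\sum_{s=1}^n s|Q_j(s)| .
\end{equation*}
Since $Q_j$ is orthogonal to $s,\ldots,s^M$, these are probability
distributions with the same moments through degree $M-1$. They have equal means
and disjoint supports, so neither is concentrated at $n$. By the
Cauchy--Schwarz inequality, Eq.~(\ref{eq:orth}), and $\omega_j \geq A_j/n$,
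\begin{equation*}
\Lambda \leq \tfrac12 n^{3/2}\omega_j^{-1/2} \leq n^2/(2\eta_M) .
\end{equation*}

It remains to separate the two values of Eq.~(\ref{eq:Rnu}). The function
$f(s)=s\ln s$ has $f''(s) = \int_0^\infty e^{-ts}dt$, and so
\begin{equation*}
(-\Delta)^j f(s) = \int_0^\infty e^{-ts}(1-e^{-t})^j\,\frac{dt}{t^2} > 0 ,
\qquad s \geq 0 .
\end{equation*}
Keep only the term $s=0$ on the right of Eq.~(\ref{eq:rod}), and use
$(1-e^{-t})^j \geq \frac12$ for $t \geq \ln 2j$. This gives
\begin{equation*}
\sum_s \bigl(\nu^+(s)-\nu^-(s)\bigr)\ln s
 = \frac1\Lambda \sum_s Q_j(s)f(s)
 \geq \frac{1}{2\Lambda\ln 2j} \geq \frac{\eta_M}{n^2\ln 2n} .
\end{equation*}
Each of the two means of $\ln s$ is at most $\ln 2n$, which proves the
inequality. Finally, if one number is within $\varepsilon R^\pm$ of both
$R^\pm$, then $R^+-R^- \leq \varepsilon(R^++R^-)$.
\end{proof}

\subsection{Excess Entropy for Finite $\epsilon$-Machines}

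The resolvent in Eq.~(\ref{eq:int}) can have a very large norm when a machine
synchronizes slowly. By Lem.~\ref{lem:res}, though, the integrand stays bounded
in a fixed complex strip. The standard analysis of the trapezoidal rule
\cite{TW} then gives one grid that works for all $n$-state machines and all $k$.

\begin{Lem}
\label{lem:quad}
Let $Y \geq 1$ be an integer and $h = 1/(m^2Y)$. Replace the integral in
Eq.~(\ref{eq:int}) by its Riemann sum over the points $y \in h\mathbb{Z}^{m-1}$
with $\|y\|_\infty \leq Y$. The error is at most $(Cmn)^m e^{-Y}$, for an
absolute constant $C$.
\end{Lem}

\begin{proof}
Let $\Phi(y)$ be the integrand, $d=m-1$, and $\sigma = 1/(2m^2)$. If
$|\operatorname{Im} y_a| \leq \sigma$ for $a\leq d$, then
$1/(2m) \leq \operatorname{Re} z_a \leq 3/4$ for all $a\leq m$. There,
Stirling's formula gives $|\gamma(z_a)| \leq C_0m\,e^{-|\operatorname{Im}z_a|}$
with $C_0$ absolute. By Lem.~\ref{lem:res}, $\Phi$ is holomorphic on this
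region and
\begin{equation*}
|\Phi(y)| \leq G\,e^{-\|\operatorname{Re}y\|_1} , \qquad G = (C_0mn)^m .
\end{equation*}
Shifting each contour by $\pm\ii\sigma$ gives
$|\hat\Phi(\xi)| \leq 2^dG\,e^{-\sigma\|\xi\|_1}$. By Poisson summation, the
sum over the whole grid differs from the integral by at most
\begin{equation*}
\sum_{\mathbf{l}\in\mathbb{Z}^d\setminus\{0\}} |\hat\Phi(2\pi\mathbf{l}/h)|
 \leq 2^dG \sum_{\mathbf{l}\neq0} e^{-\pi Y\|\mathbf{l}\|_1}
 \leq 4^dG\,e^{-Y} .
\end{equation*}
In one dimension, $h\sum_{l} e^{-h|l|} \leq 3$, and the part with $h|l|>Y$ is
at most $2e^{-Y}$. So, the discarded points contribute at most
$2d\,3^{d-1}Ge^{-Y}$.
\end{proof}

\begin{The}
\label{thm:alg}
Let an $n$-state \eM\ have rational transition probabilities and binary
description length $\ell$. For an integer $b\geq1$, put
$M = \min\{n,\lceil\sqrt{2n(b+\ln 8n)}\,\rceil\}$. Then $\chi$ and $\EE$ can be
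computed deterministically to within $2^{-b}$ in
\begin{equation*}
(n+b)^{O(M)}\,\ell^{O(1)}
\end{equation*}
bit operations. The same holds for $\chi(k)$ and $R(k)$, with an additional
factor polynomial in $\log(k+2)$.
\end{The}

\begin{proof}
We have $\chi=R(0)$, $\chi(k)=R(0)-R(k)$, and $\EE=C_\mu-R(0)$. The stationary
distribution solves a rational linear system, which gives $C_\mu$. It is
therefore enough to compute remainders to within $2^{-b}/2$.

By Thm.~\ref{thm:conv} and $R(k)\leq\ln n$, the sum
$\sum_{m=2}^M(-1)^m\theta_mB_m(k)$ is within $2^{-b}/4$ of $R(k)$. (If $M=n$ it
is exact, since $\eta_n=0$.) Because $\theta_m\leq8^M$, Lem.~\ref{lem:quad} with
$Y = O(b+M\log n)$ makes the total quadrature error at most $2^{-b}/8$. There
are $(n+b)^{O(M)}$ grid points, and each involves a matrix with at most $n^M$
rows.

We must still control rounding. Let $D\leq2^\ell$ be a common denominator of
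the transition probabilities and let $L=n^2$. Distinct states $i,j$ differ by
at least $D^{-L}$ in the probability of some word of length $L$. Hence,
\begin{equation*}
\sum_{|w|=L}\sqrt{P_i(w)P_j(w)}
 = 1-\frac12\sum_{|w|=L}\Bigl(\sqrt{P_i(w)}-\sqrt{P_j(w)}\Bigr)^2
 \leq 1-\frac{D^{-2L}}{8} .
\end{equation*}
On the grid $\operatorname{Re}z_a=1/m$. H\"older's inequality in
Eq.~(\ref{eq:row}) then gives
$\|V^L\|_\infty \leq (1-D^{-2L}/8)^{2/m} \leq 1-D^{-2L}/(4m)$, and similarly
$\|W\|_\infty\leq1$. So,
\begin{equation*}
\|V\|_\infty\leq1 , \qquad \|v\|_\infty\leq1 , \qquad
\|(I-V)^{-1}\|_\infty \leq 4mLD^{2L} .
\end{equation*}
It follows that a number of bits polynomial in $\ell$, $b$, and $\log(k+2)$
keeps the total rounding error below $2^{-b}/8$. Evaluate the powers and gamma
factors to that precision, which takes time polynomial in the precision and in
$Y$. Then solve each rounded linear system exactly, and form $V^k$ by repeated
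squaring with rounding.
\end{proof}

For fixed $n$, the time is polynomial in both $\ell$ and $b$. For fixed $b$, it
is $2^{O(\sqrt n\log^{3/2}n)}\ell^{O(1)}$. Neither bound involves the cryptic
order or the synchronization time.

\section{Examples}

Two processes of infinite cryptic order illustrate the expansion. The first
checks it against a known case. For the second, neither of the earlier exact
formulas is a finite calculation. In both we use
$\Psi(u,u') = (u+u')\ln(u+u')-u\ln u-u'\ln u'$, which follows from the
calculation in Lem.~\ref{lem:count} and the homogeneity of $\Psi$.

\subsection{Nemo Process: Two Replicas Suffice}

The Nemo Process \cite{MEC} has three states and parameters $p,q\in(0,1)$. The
symbol $0$ drives the cycle $A\to B\to C\to A$ with probabilities $1-p$, $1$,
and $1-q$. The symbol $1$ leads to $A$, from $A$ with probability $p$ and from
$C$ with probability $q$.

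Three distinct replicas stay distinct on a $0$ and cannot all emit a $1$. Thus,
$B_3(k)=0$ and $R(k)=B_2(k)$. Unmerged pairs move in cycles of length three,
with $V(z)^3=(1-p)(1-q)I$ for every $z$, and they merge only from $\{A,C\}$.
Applying Eq.~(\ref{eq:Psi}) to the three starting pairs, with stationary
distribution $(1,1-p,1-p)/(3-2p)$, gives
\begin{equation*}
\chi = \frac{\Psi\bigl(p,q(1-p)\bigr)+2(1-p)\,\Psi\bigl(q,p(1-q)\bigr)}
            {(3-2p)(p+q-pq)} ,
\qquad R(k+3)=(1-p)(1-q)R(k) .
\end{equation*}
Reference~\cite{MEC} had to turn to the reverse machine for this process,
because Eq.~(\ref{eq:MEC}) never terminates. One further replica completes the
expansion.

\subsection{Two-Loop Process: Infinite Auxiliary Machines}

Take two states $A$ and $B$, which emit $0$ and stay put with probabilities
$p,q\in(0,1)$, respectively. State $A$ also emits $1$ and stays, or emits $2$
and moves to $B$, each with probability $(1-p)/2$. State $B$ emits $1$ and
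moves to $A$ with probability $1-q$. Only $A$ can emit $2$, so the states are
always distinct. Stationarity gives
\begin{equation*}
\phi := \pi_A(1-p)/2 = \pi_B(1-q)
      = \Bigl(\frac{2}{1-p}+\frac{1}{1-q}\Bigr)^{-1} .
\end{equation*}

A future beginning with $0^j1$ gives posterior odds $(p/q)^j$ for $\St_0$. When
$p\neq q$, the reverse \eM\ is therefore infinite. The words $0^j$ likewise
induce infinitely many mixed states. Equation~(\ref{eq:pair}), in contrast,
gives
\begin{equation*}
\chi-\chi(k) = \phi\int_{-\infty}^\infty
   \frac{\zeta(y)^k}{1-\zeta(y)}\,\kappa(y)\,dy ,
\qquad \zeta(y)=\sqrt{pq}\,(p/q)^{\ii y} .
\end{equation*}
At $p=q$ this equals $\frac23p^k\ln2$. Letting $p\to1$ shows that no choice of
$k$ makes $\chi(k)$ accurate for all two-state machines.

The example also shows that crypticity need not be analytic in the transition
probabilities, even when the machine's graph is fixed. Put
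$p=\lambda e^{\tau/2}$ and $q=\lambda e^{-\tau/2}$ with $0<\lambda<1$. Then
$\chi/\phi = \sum_{j\geq0}\lambda^j\int e^{\ii j\tau y}\kappa(y)\,dy$. Its
derivative of order $2d$ at $\tau=0$ has modulus
\begin{equation*}
\sum_j \lambda^j j^{2d} \int y^{2d}\kappa(y)\,dy
 \geq \lambda^d d^{4d}\kappa(d+1) .
\end{equation*}
This outgrows $(2d)!\,c^d$ for every constant $c$, so the Taylor series has
radius zero. Since $\phi$ is analytic and positive, $\chi$ is not analytic at
$p=q$.

\section{Conclusion}

An expansion of crypticity in word length must follow a process for as long as
its state paths remain unmerged, and the number of states places no limit on
that time. An expansion in replicas sums over all times at once. For a finite
\eM\ it ends by order $n$, and after reweighting, order
$O(\sqrt{n\log(2/\varepsilon)})$ reduces the error of any $k$-cryptic
approximation by a factor $\varepsilon\in(0,1)$.

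Reference~\cite{MEC} closes by conjecturing that the general problem admits no
shortcut. Our results give two precise answers. With a fixed number of states,
there is a polynomial-time algorithm. With a growing number, the Appendix shows
that high-precision computation is \#P-hard.

Some questions remain. Theorem~\ref{thm:opt} uses an exponentially large
alphabet, and fewer replicas might suffice for binary processes. We also do not
know whether constant accuracy is achievable in time polynomial in the size of
the machine.

\section*{Appendix: Crypticity Counts Vertex Covers}

We use two known facts. Counting the vertex covers of a graph is \#P-hard
\cite{PB}. And under the exponential time hypothesis (ETH), the minimum size of
a vertex cover of a graph with $g$ vertices and $r$ edges cannot be found in
time $2^{o(g+r)}$ \cite{IPZ}.

\begin{Prop}
Consider computing $\EE$, or equivalently $\chi$, to within $2^{-b}$, given a
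rational \eM\ on an arbitrary finite alphabet and $b$ in unary. This problem is
\#P-hard under Turing reductions. Under ETH it has no algorithm running in time
$2^{o(n)}(\ell+b)^{O(1)}$.
\end{Prop}

\begin{proof}
Take a simple graph with $g$ vertices, $r\geq1$ edges, and no isolated
vertices. Fix $\lambda\in\{1,\ldots,g+1\}$ and a rational
$0<\alpha\leq1/(4r)$. The machine has one state per edge and one \emph{hub}, so
$n=r+1$.

Every state emits each vertex with probability $1/(g+\lambda)$. An edge state
moves to the hub if the vertex is one of its endpoints, and otherwise the state
is unchanged. With the remaining probability $\lambda/(g+\lambda)$ the machine
\emph{resets}. It draws a new state, each edge having probability
$\alpha(\lambda+2)/\lambda$ and the hub the rest. It emits the name of the new
state, paired with a bit saying whether the old state was the hub.

This machine is unifilar and strongly connected. The bit distinguishes the hub
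from the edges. Two edges are distinguished by an endpoint of just one of them,
followed by a reset. The balance equations give each edge stationary
probability $\alpha$.

Let $J$ be the set of vertices emitted before the first reset, and let $U$ be
the number of edges it leaves uncovered. Apart from the bit at that reset, the
whole future is independent of $\St_0$. Given the rest of the future, that bit
reports whether $\St_0$ is an uncovered edge. Thus,
$\EE(\alpha)=\Ex\,H(\alpha U)$, where $H$ is the binary entropy. From
$H(u) = -u\ln u+u-\sum_{j\geq2}u^j/(j(j-1))$ we obtain
\begin{equation}
2\EE(\alpha)-\EE(2\alpha) = \sum_{j\geq1}\beta_j\alpha^j\,\Ex U^j ,
\qquad \beta_1=2\ln2, \quad \beta_j=\frac{2^j-2}{j(j-1)}\ \ (j\geq2) ,
\label{eq:mom}
\end{equation}
for $\alpha\leq1/(8r)$. Note that $1\leq\beta_j\leq2^j$.

The law of $J$ does not depend on $\alpha$. Give each vertex an exponential
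clock of rate one and the reset a clock of rate $\lambda$. Then
\begin{equation}
\Pr(J) = \lambda\int_0^1 u^{\lambda-1}(1-u)^{|J|}u^{g-|J|}\,du .
\label{eq:J}
\end{equation}
These beta integrals, and hence all moments of $U$, are integer multiples of
$1/D$, where $D=(2g+1)!$.

Choose $\alpha = 1/(16D(2r)^{r+1})$. For $j\leq r$, the terms after the $j$th
in Eq.~(\ref{eq:mom}) sum to at most $2(2r\alpha)^{j+1}\leq\alpha^j/(8D)$.
Compute the left side, and $\beta_1$, to within $\alpha^r/(8D)$. This needs
polynomially many digits. We can now recover $\Ex U,\ldots,\Ex U^r$ in turn:
subtract the known terms, divide by $\beta_j\alpha^j$, and round to the nearest
multiple of $1/D$. Since $U\in\{0,\ldots,r\}$, a Vandermonde system then gives
$\Pr(U=0)$.

By Eq.~(\ref{eq:J}),
\begin{equation*}
\Pr(U=0) = \lambda\int_0^1 u^{\lambda-1}P(u)\,du , \qquad
P(u)=\sum_{J\ \text{a vertex cover}}(1-u)^{|J|}u^{g-|J|} .
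\end{equation*}
The polynomial $P$ has degree at most $g$. Its integrals for
$\lambda=1,\ldots,g+1$ determine it, since the Hilbert matrix is invertible.
Its coefficients in the basis $(1-u)^su^{g-s}$ are the numbers of vertex covers
of each size $s$. The reduction takes polynomial time and makes $2(g+1)$
queries, each on a machine with $r+1$ states. Both claims follow.
\end{proof}

When $\ell$ and $b$ are polynomial in $n$, Thm.~\ref{thm:alg} takes time
$2^{O(n\log n)}$. Under ETH, the worst-case exponent in this regime is therefore
optimal up to the logarithm.

\begin{thebibliography}{99}

\bibitem{CY} J.~P. Crutchfield and K.~Young, Inferring statistical complexity,
Phys. Rev. Lett. \textbf{63}, 105 (1989).

\bibitem{TC} N.~F. Travers and J.~P. Crutchfield, Exact synchronization for
finite-state sources, arXiv:1008.4182; Asymptotic synchronization for
finite-state sources, arXiv:1011.1581.

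\bibitem{CEM} J.~P. Crutchfield, C.~J. Ellison, and J.~R. Mahoney, Phys. Rev.
Lett. \textbf{103}, 094101 (2009); C.~J. Ellison, J.~R. Mahoney, and J.~P.
Crutchfield, J. Stat. Phys. \textbf{136}, 1005 (2009).

\bibitem{MEC} J.~R. Mahoney, C.~J. Ellison, and J.~P. Crutchfield, Information
accessibility and cryptic processes, arXiv:0905.4787.

\bibitem{Primer} J.~R. Mahoney, C.~J. Ellison, R.~G. James, and J.~P.
Crutchfield, How hidden are hidden processes? A primer on crypticity and entropy
convergence, arXiv:1108.1510.

\bibitem{James} R.~G. James, J.~R. Mahoney, C.~J. Ellison, and J.~P.
Crutchfield, Many roads to synchrony: Natural time scales and their algorithms,
arXiv:1010.5545.

\bibitem{QPMM} P.~M. Riechers, J.~R. Mahoney, C.~Aghamohammadi, and J.~P.
Crutchfield, A closed-form shave from Occam's quantum razor: Exact results for
quantum compression, arXiv:1510.08186.

\bibitem{CER} J.~P. Crutchfield, C.~J. Ellison, and P.~M. Riechers, Exact
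complexity: The spectral decomposition of intrinsic computation,
arXiv:1309.3792; P.~M. Riechers and J.~P. Crutchfield, Spectral simplicity of
apparent complexity, Part II, arXiv:1706.00883.

\bibitem{DM} K.~J.~A. Down and P.~A.~M. Mediano, A logarithmic decomposition for
information, Proc. IEEE Int. Symp. Information Theory (2023).

\bibitem{LeCam} L.~Le Cam, \emph{Asymptotic Methods in Statistical Decision
Theory} (Springer, 1986).

\bibitem{Fug} B.~Fuglede, Spirals in Hilbert space: With an application in
information theory, Expo. Math. \textbf{23}, 23 (2005); A.~Vedaldi and
A.~Zisserman, Efficient additive kernels via explicit feature maps, IEEE Trans.
Pattern Anal. Mach. Intell. \textbf{34}, 480 (2012).

\bibitem{LN} N.~Linial and N.~Nisan, Approximate inclusion-exclusion,
Combinatorica \textbf{10}, 349 (1990); J.~Kahn, N.~Linial, and
A.~Samorodnitsky, Inclusion-exclusion: Exact and approximate, Combinatorica
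\textbf{16}, 465 (1996).

\bibitem{PYY} R.~Peled, A.~Yadin, and A.~Yehudayoff, The maximal probability
that $k$-wise independent bits are all 1, arXiv:0801.0059; C.~Williamson, Sharp
indistinguishability bounds from non-uniform approximations, arXiv:2103.07842.

\bibitem{KLS} R.~Koekoek, P.~A. Lesky, and R.~F. Swarttouw,
\emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}
(Springer, 2010).

\bibitem{TW} L.~N. Trefethen and J.~A.~C. Weideman, The exponentially convergent
trapezoidal rule, SIAM Rev. \textbf{56}, 385 (2014).

\bibitem{PB} J.~S. Provan and M.~O. Ball, The complexity of counting cuts and of
computing the probability that a graph is connected, SIAM J. Comput.
\textbf{12}, 777 (1983).

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane, Which problems have
strongly exponential complexity?, J. Comput. Syst. Sci. \textbf{63}, 512 (2001).

\end{thebibliography}

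\end{document}
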